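\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\Vm}{V_{\mathrm{meta}}}
\newcommand{\Vf}{V_{\mathrm{full}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\title{Multi-Study Causal Inference under Covariate Mismatch:\\ Sharp Thresholds for Efficiency and Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

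\begin{abstract}
We consider randomized trials that share an outcome mechanism, enroll different populations, and record different covariates. For categorical covariates and a many-valued outcome, one integer computed from the recording pattern decides what can be learned beyond meta-analysis. Under generic covariate shift, meta-analysis is semiparametrically efficient for the Average Treatment Effect (ATE) if a Kraft inequality holds and, apart from one explicit case, only then. When trial $k$ omits $m_k$ binary covariates, the inequality is $\sum_k2^{-m_k}\le1$. At a second sharp threshold, the joint law of all covariates and the treatment effect given all of them become nonparametrically identified. This can happen even if no two covariates were ever recorded together. A one-round federated estimator approaches the efficiency bound and, at the second threshold, recovers the conditional effects at rate $n^{-1/2}$.
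\end{abstract}

\section{INTRODUCTION}

Clinical recommendations seldom rest on a single Randomized Controlled Trial (RCT). Evidence from several trials is usually combined by meta-analysis, in which each trial reports an estimate and the estimates are averaged. Federated methods exchange richer summaries, with the aim of matching an analysis of the pooled patient records. \citet{khellaf} compare the two strategies when all trials record the same covariates. They find that federation improves on meta-analysis when treatment probabilities differ across trials.

Trials designed by different teams rarely record the same variables. This \emph{covariate mismatch} is the first open problem that \citet{khellaf} list. Meta-analysis is unaffected by it, since every trial is randomized and can adjust for whatever it has recorded. Sharing an outcome model is much harder. If the populations differ, a covariate that is missing in one trial has an unknown distribution there, and an imputation model fitted elsewhere does not apply.

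It is natural to expect that nothing can be gained when every trial is incomplete and the covariate shift is unrestricted. We determine when this expectation is right. When it is wrong, the shift itself can reveal interactions between covariates that were never observed together.

\textbf{Contributions.} We keep the covariate shift model of \citet{khellaf}, drop its linearity assumption, and allow an arbitrary recording pattern. We attach to the pattern an integer $s\le K-1$, where $K$ is the number of trials. For generic covariate distributions, we prove the following.
(i) Meta-analysis is efficient for the ATE when $s\le0$. When $s\ge1$ it is inefficient, apart from one explicit case (Theorem~\ref{th:kraft}).
(ii) The full model is identified exactly when $s=K-1$ (Theorem~\ref{th:id}).
(iii) One round of communication suffices to approach the efficiency bound, whether or not the model is identified (Theorem~\ref{th:est}).
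(iv) As the outcome noise decreases, the cost of mismatch vanishes exponentially fast when $s=K-1$ and stays bounded away from zero otherwise (Theorem~\ref{th:noise}).
We also extend identification to additive study-effects, and the efficiency of meta-analysis to continuous covariates.

\textbf{Related work.} \citet{linzeng} show that meta-analysis loses no efficiency when nuisance parameters are specific to each study. Here the outcome law is a shared nuisance parameter.

Efficiency theory for incomplete records assumes that covariates are missing at random \citep{rrz,yangding,berrett}, or that specified conditional laws of the observed variables agree across sources \citep{liluedtke}. Neither holds in our model. \citet{kundu} combine regressions on different covariates through a reference sample containing all of them, and \citet{norton} report bias for such a method under covariate shift. \citet{han} and \citet{asiaee} give causal estimators that tolerate mismatch. To our knowledge, the recording patterns that permit a gain or identification have not been characterized.

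Recovering a joint law from separate files is the statistical matching problem, which is unidentified without further assumptions \citep{ridder}. \citet{guo} make progress through structural assumptions on the regression and the covariates. The works closest to Theorem~\ref{th:id} study mixtures with fixed components and varying weights. When the weights are known, a rank condition identifies the components \citep{goodman,cross}. When they are unknown, the components are only partially identified \citep{henry}. Our weights are unknown, but the recording pattern forces some of them to vanish. Using zeros to remove a linear ambiguity is classical in factor analysis \citep{anderson}. We show that mismatch supplies such zeros, and we determine for every pattern whether they suffice.

\section{GENERAL FRAMEWORK}\label{sec:frame}

\textbf{Notations.} There are $K\ge2$ studies, and $H$ denotes study membership. The covariate vector $X$ takes values in $\cX=\prod_{j=1}^d\cX_j$, where $\cX_j=\{0,\dots,L_j-1\}$ and $L_j\ge2$. We call $x\in\cX$ a \emph{profile}. For $J\subseteq[d]$, put $L_J=\prod_{j\in J}L_j$, so that there are $N=L_{[d]}$ profiles.

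Study $k$ records the covariates in $S_k\subseteq[d]$. We observe $n$ i.i.d.\ copies of $O=(C,W,Y)$, where $C=(H,X_{S_H})$ is the \emph{stratum}, $W\in\{0,1\}$ is the treatment and $Y=Y(W)\in\R$ is the outcome. There are $R=\sum_kL_{S_k}$ strata. Each stratum of study $k$ contains $\ell_k=N/L_{S_k}$ profiles.

\textbf{Treatment effects in $K$ RCTs.} Study $k$ assigns treatment independently of $(X,Y(0),Y(1))$, with known probability $p_k\in(0,1)$. Write $p_{k1}=p_k$ and $p_{k0}=1-p_k$. The model is
\begin{equation}\label{eq:model}
\Pb(H=k,X=x,W=w,Y\in dy)=\pi(k,x)\,p_{kw}\,Q_{xw}(dy).
\end{equation}
This is the factorization in Section~4.1 of \citet{khellaf}. The probability vector $\pi$ and the outcome laws $Q_{xw}$ are unknown. We assume that the true $\pi$ is positive and that outcomes have finite second moments.

Let $\pi(x)=\sum_k\pi(k,x)$, and let $\mu_w(x)$ be the mean of $Q_{xw}$. The Conditional ATE (CATE) is $\Delta=\mu_1-\mu_0$, and the ATE is $\tau=\E\Delta(X)$.

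\begin{definition}[Kraft sum and surplus]
\[
\kappa=\sum_{k=1}^K\frac1{\ell_k}=\frac RN,
\qquad
s=\min_{J\subseteq[d]}\Big(\sum_{k=1}^KL_{J\cap S_k}-L_J\Big).
\]
\end{definition}

Taking $J=\emptyset$ gives $s\le K-1$. Also $\sum_kL_{J\cap S_k}\ge\kappa L_J$, with equality for $J=[d]$. Hence
\begin{align}
s\le0&\iff\sum_k1/\ell_k\le1,\label{eq:kraft}\\
s=K-1&\iff\sum_k(L_{J\cap S_k}-1)\ge L_J-1\quad\text{for all }J\subseteq[d].\label{eq:count}
\end{align}
The first inequality has the form of Kraft's inequality for prefix codes. The second says that, for every set of covariates, the recorded contingency tables together have at least as many degrees of freedom as the full table.

\textbf{The mixing matrix.} Let $\partial x=\{(k,x_{S_k}):k\le K\}$ be the set of the $K$ strata containing $x$. Define the $R\times N$ matrix $M$ by $M_{rx}=\pi(k,x)$ if $r=(k,x_{S_k})$, and $M_{rx}=0$ otherwise. Knowing the law of $O$ is equivalent to knowing the measures
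\begin{equation}\label{eq:F}
F_{rw}=\sum_xM_{rx}Q_{xw}.
\end{equation}
We call $\pi$ \emph{generic} if every submatrix of $M$ has the largest rank that its zero pattern allows. Generic vectors form an open set of full Lebesgue measure in the simplex.

Our results use the following conditions on the true outcome laws.

\begin{condition}[Common Support]\label{c:supp}
The $Q_{xw}$ have positive densities $q_{xw}$ with respect to a common probability measure $\nu$.
\end{condition}

\begin{condition}[Outcome Rank]\label{c:rank}
The $N$ pairs $(Q_{x0},Q_{x1})$ are linearly independent.
\end{condition}

\begin{condition}[Strong Outcome Rank]\label{c:strong}
For each $w$, the $2N$ signed measures $Q_{xw}(dy)$ and $y\,Q_{xw}(dy)$ are linearly independent.
\end{condition}

All three hold for Gaussian outcomes with a common variance and distinct means within each arm.

\section{MISMATCH UNDER COVARIATE SHIFT}

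\subsection{Definition of the Estimators}

\begin{definition}[Meta-Analysis with Sample-Size Weights]
Each study computes the difference in arm means within each of its strata, and averages these differences in proportion to the stratum sizes. Calling the result $\hat\tau_k$, the server returns $\hat\tau_{\mathrm{meta}}=\sum_k(n_k/n)\hat\tau_k$, where $n_k$ is the size of study $k$.
\end{definition}

This is the Meta-SW estimator of \citet{khellaf} with saturated local regressions. Put
\[
b_k(x)=\frac{\mu_1(x)}{p_k}+\frac{\mu_0(x)}{1-p_k},\qquad
\bar b_r=\E[b_H(X)\mid C=r],\qquad
U=\frac{(2W-1)Y}{p_{HW}}.
\]
By the delta method, $\hat\tau_{\mathrm{meta}}$ has influence function and asymptotic variance
\begin{equation}\label{eq:phi}
\phi=U-\tau-(W-p_H)\bar b_C,\qquad \Vm=\E\phi^2 .
\end{equation}

\begin{definition}[One-Shot Mixture Estimator]\label{def:est}
Fix a finite partition $\cB$ of the outcome space into bins. A \emph{cell} $c$ is a triple (stratum, arm, bin).

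\textbf{Step 1.} Each study sends the count and the outcome sum of each of its cells. The server obtains the cell frequencies $\hat P_c$ and the cell averages $\bar U_c$ of $U$.

\textbf{Step 2.} The server minimizes $\sum_c(P'_c-\hat P_c)^2/\hat P_c$ over all cell probabilities $P'$ arising from model~\eqref{eq:model}. Let $\tilde P$ be a minimizer, with covariate law $\tilde\pi$ and mixing matrix $\tilde M$.

\textbf{Step 3.} With $\hat t_r=n^{-1}\sum_{i:C_i=r}U_i$ and $\tilde M^+$ the pseudo-inverse, the server returns
\[
\hat\tau_{\cB}=\sum_c\tilde P_c\bar U_c,\qquad \hat\Delta=\tilde M^{+}\hat t .
\]
If some cell is empty, it returns zero.
\end{definition}

Study $k$ sends $4|\cB|L_{S_k}$ numbers, in a single round.

\subsection{Comparison of the Estimators}

Let $V^*$ be the semiparametric efficiency bound for $\tau$ in model~\eqref{eq:model} when the individual records $O_1,\dots,O_n$ are pooled. No regular estimator has a smaller asymptotic variance. Let $\Vf$ be the bound that would apply if every study recorded every covariate. Appendix~\ref{app:bound} gives both bounds and shows that $\Vf\le V^*\le\Vm$.

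\begin{theorem}[Efficiency threshold, proof in Appendix~\ref{app:kraft}]\label{th:kraft}
Assume Condition~\ref{c:supp}.
\begin{enumerate}
\item[(a)] If $s\le0$ and $\pi$ is generic, then $V^*=\Vm$.
\item[(b)] If all $p_k$ are equal and each $b_k$ is a function of $x_{S_k}$, then $V^*=\Vm$.
\item[(c)] If $s\ge1$, Condition~\ref{c:strong} holds and the hypothesis of (b) fails, then $V^*<\Vm$ for almost every $\pi$.
\end{enumerate}
\end{theorem}

Without mismatch we have $\kappa=K$, and the only source of gain is unequal treatment probabilities, in line with \citet{khellaf}. With mismatch the answer changes in both directions. Four trials that each omit two binary covariates gain nothing from pooling, however different their treatment probabilities are. Five such trials can gain even if they all randomize one to one.

\begin{theorem}[Identification threshold, proof in Appendix~\ref{app:id}]\label{th:id}
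Assume Condition~\ref{c:rank}.
\begin{enumerate}
\item[(a)] If $s=K-1$ and $\pi$ is generic, then no other pair $(\pi',Q')$ gives the same law of $O$. In particular, the CATE and the joint covariate law of each study are identified.
\item[(b)] Suppose that $s<K-1$ and that Condition~\ref{c:supp} holds with bounded ratios $q_{xw}/q_{x'w}$. Then, for every $\pi$, a continuum of pairs gives the same law of $O$. If $\Delta$ is injective, the CATE is not identified.
\item[(c)] The conclusion of (b) also holds if $s<K-1$ is replaced by the assumption that $X$ is independent of $H$ and every study omits some covariate.
\end{enumerate}
\end{theorem}

Part (c) shows that covariate shift is needed for identification. Part (a) also identifies the ATE in any target population that shares $Q$ and has a known covariate law.

\textbf{Example: two covariates never recorded together.} Let $X_1$ and $X_2$ be binary. Studies 1 and 2 record only $X_1$, and study 3 records only $X_2$. By Condition~\ref{c:rank}, the outcome laws of the profiles $00,01,10,11$ are the vertices of a tetrahedron.

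Studies 1 and 2 each reveal one point on the edge $[00,01]$ and one on the opposite edge $[10,11]$. Under shift the two studies give different points, which determine two skew lines. Study 3 reveals an interior point of the edge $[00,10]$. Exactly one line through this point meets both skew lines, and it meets them at the vertices $00$ and $10$. The other two vertices are found in the same way.

\begin{remark}
Covariates recorded by all studies, including continuous ones, can be conditioned on before Theorem~\ref{th:id}(a) is applied. Then $N$ counts only the profiles of the remaining covariates.
\end{remark}

\begin{theorem}[One round suffices, proof in Appendix~\ref{app:est}]\label{th:est}
Let $s\ge1$, let $\pi$ be generic, and assume Conditions~\ref{c:supp} and~\ref{c:rank}. Let $(\cB_m)$ be nested finite partitions that generate the Borel sets, with $\nu$-null bins discarded. For every large enough $m$, the estimator $\hat\tau_{\cB_m}$ is regular and $\sqrt n(\hat\tau_{\cB_m}-\tau)$ converges in law to a centered normal with variance $V_m$. Moreover,
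\[
V_m\le\Vm\qquad\text{and}\qquad V_m\downarrow V^*\ \text{ as }m\to\infty .
\]
If $s=K-1$, then $\tilde\pi-\pi$ and $\hat\Delta-\Delta$ are $O_P(n^{-1/2})$.
\end{theorem}

The next result measures the size of the gain. The true outcomes are Gaussian, but the bounds still refer to the nonparametric model~\eqref{eq:model}.

\begin{theorem}[Cost of mismatch, proof in Appendix~\ref{app:noise}]\label{th:noise}
Let $Q_{xw}$ be normal with mean $\mu_w(x)$ and variance $\sigma^2$, where $\mu_0$ and $\mu_1$ are injective.
\begin{enumerate}
\item[(a)] If $s=K-1$ and $\pi$ is generic, there are constants $c_1,c_2>0$ such that $V^*-\Vf\le c_1e^{-c_2/\sigma^2}$ for all small $\sigma$.
\item[(b)] If $s<K-1$, then $\inf_{\sigma>0}(V^*-\Vf)>0$ for every $\pi$ and almost every $(\mu_0,\mu_1)\in\R^{2N}$.
\item[(c)] For every $\sigma$, $\ \Vm-\Vf\ge\E\big[p_H(1-p_H)(b_H(X)-\bar b_C)^2\big]$.
\end{enumerate}
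\end{theorem}

In case (a), suppose that the treatment effect is constant and that some study is incomplete. Then $V^*=O(\sigma^2)$, while $\Vm$ stays bounded away from zero. The ratio $\Vm/V^*$ is therefore unbounded. Table~\ref{tab} summarizes the three regimes.

\begin{table}[h]
\centering\small
\caption{The three regimes, under the hypotheses of Theorems~\ref{th:kraft}--\ref{th:noise} and outside the case of Theorem~\ref{th:kraft}(b). The examples list the sets $S_k$ for two binary covariates.}\label{tab}
\medskip
\begin{tabular}{lllll}
\toprule
Surplus & Meta-analysis & CATE & $V^*-\Vf$ as $\sigma\to0$ & Example\\
\midrule
$s\le0$ & efficient & not identified & stays positive & $\{1\},\{2\}$\\
$1\le s\le K-2$ & inefficient & not identified & stays positive & $\{1\},\{2\},\emptyset$\\
$s=K-1$ & inefficient & identified & exponentially small & $\{1\},\{1\},\{2\}$\\
\bottomrule
\end{tabular}
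\end{table}

\section{FURTHER HETEROGENEOUS SCENARIOS}

\subsection{Study-Effects}

We now let study $k$ add an unknown constant $h_k$ to all its outcomes, as in the fully heterogeneous model of \citet{khellaf}. Meta-analysis remains regular in this larger model, so Theorem~\ref{th:kraft}(a) still holds. Identification also survives when the true noise is additive.

\begin{proposition}[Proof in Appendix~\ref{app:study}]\label{pr:study}
Let $Y(w)=h_H+\mu_w(X)+\varepsilon_w$, where $\varepsilon_w$ is centered and independent of $(H,X)$, and $\mu_1$ is injective. Let $s\ge1$. For almost every $\pi$, any triple $(h',\pi',Q')$ that gives the same law of $O$ has $h'_k-h_k$ constant in $k$. Here $Q'$ is unrestricted. If $s=K-1$, then $\pi$ and the CATE are identified.
\end{proposition}

\subsection{Continuous Covariates}

Let each $\cX_j$ be either finite or $[0,1]$, and let $\pi(k,\cdot)$ be a density. Set $1/\ell_k=0$ if study $k$ omits a continuous covariate. Now $\Vm$, still defined by~\eqref{eq:phi}, is the variance of a meta-analysis of locally efficient estimators.

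To express genericity, we take $\pi(k,x)\propto\exp\Gamma(k,x)$. Here $\Gamma$ is a random field with continuous paths and absolutely continuous finite-dimensional laws, such as a continuous nondegenerate Gaussian process.

\begin{proposition}[Proof in Appendix~\ref{app:cont}]\label{pr:cont}
If $\kappa<1$, then almost surely $V^*=\Vm$ for every $Q$ satisfying Condition~\ref{c:supp}. In particular, this holds when every study omits a continuous covariate.
\end{proposition}

\section{CONCLUSION}

Under generic covariate shift, the lists of recorded variables tell us whether a joint analysis can improve on meta-analysis, before any data are exchanged. If the Kraft inequality~\eqref{eq:kraft} holds, even pooled patient records give no first-order gain for the ATE. If it fails, one round of histograms captures almost all of the available gain. If the counting condition~\eqref{eq:count} holds, the trials together identify effect modification that none of them could examine alone. Appendix~\ref{app:dec} states this as a decision rule.

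The positive results have limits. They require categorical mismatched covariates, and an outcome with enough values for Condition~\ref{c:rank}, which excludes a binary outcome once $N>3$. They rely on the whole conditional outcome law being shared. They are also pointwise asymptotic statements, and we expect poor finite-sample behavior when the shift is weak or the outcome laws are nearly dependent. We have not studied this numerically. The thresholds for binary outcomes, efficient estimation with study-effects when $s\ge1$, and the computational cost of Step~2 remain open.

\appendix
\section*{Supplementary Materials}

\section{DECISION RULE}\label{app:dec}

Under model~\eqref{eq:model}, generic shift and the conditions of Section~\ref{sec:frame}:
\begin{enumerate}
\item Does the Kraft inequality~\eqref{eq:kraft} hold? If so, use meta-analysis.
\item If not, estimate the ATE with the one-shot mixture estimator.
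\item Does the counting condition~\eqref{eq:count} hold? If so, the same messages also give the CATE.
\end{enumerate}

\section{PROOFS}

Throughout, $\be_x$ is the unit vector at $x$ and $\one$ is the vector of ones. For a stratum $r$, the letter $k$ denotes its study.

\subsection{Ranks of the mixing matrix}

Associate with a matrix the bipartite graph that joins a row and a column when their entry is nonzero. We use three classical facts \citep{edmonds,lp}.
\begin{itemize}
\item[(F1)] The rank is at most the size of a largest matching. If the nonzero entries are distinct variables, equality holds outside a proper algebraic set.
\item[(F2)] A largest matching leaves $\max_A(|A|-|\mathrm{neighbors}(A)|)$ columns unmatched, where $A$ ranges over all sets of columns.
\item[(F3)] If nonnegative edge weights sum to at most one at each vertex, their total is at most the size of a largest matching.
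\end{itemize}
The nonzero entries of $M$ are distinct coordinates of $\pi$, and normalizing $\pi$ does not affect ranks. So (F1) shows that generic vectors form an open set of full measure.

Write $\partial A=\bigcup_{x\in A}\partial x$. Then $|\partial A|=\sum_k|A_{S_k}|$, where $A_S$ is the projection of $A$ on the coordinates in $S$. The next proof combines compression \citep{frankl} with the method of atoms \citep{watkins}.

\begin{lemma}\label{le:iso}
$\min_{\emptyset\ne A\subseteq\cX}(|\partial A|-|A|)=s$.
\end{lemma}

\begin{proof}
Let $\theta(A)=|\partial A|-|A|$. This function is submodular, and it is invariant under permutations of the levels of each covariate. On the subcube $\cX_J\times\{0\}$ it equals $\sum_kL_{J\cap S_k}-L_J$. It therefore suffices to show that some such subcube is a minimizer. Let $A$ be a nonempty minimizer of least cardinality.

Fix an axis $j$. Replace the intersection of $A$ with each line parallel to that axis by an initial segment of the same size. This preserves $|A|$, and it preserves $A_S$ when $j\notin S$. When $j\in S$, each section of $A_S$ along axis $j$ was a union of sections of $A$. It becomes an initial segment whose size is the largest of their sizes, so $|A_S|$ does not increase.

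Every nontrivial replacement lowers the sum of all coordinates of the points of $A$. We may thus assume that $A$ is closed under lowering coordinates. In particular, $0\in A$.

Let $\gamma$ be a permutation of levels such that $\gamma A$ meets $A$. Then
\[
\theta(A\cap\gamma A)\le\theta(A)+\theta(\gamma A)-\theta(A\cup\gamma A)\le\theta(A).
\]
Minimality of $|A|$ gives $\gamma A=A$.

Let $J$ be the set of coordinates that do not vanish identically on $A$. For $j\in J$, the set $A$ contains $0$ and the point with a single $1$ in position $j$. Any permutation of $\cX_j$ that sends level $0$ to level $0$ or $1$ therefore preserves $A$. These permutations generate the symmetric group of $\cX_j$. Hence $A=\cX_J\times\{0\}$.
\end{proof}

Let $M_{-x}$ be $M$ with the rows in $\partial x$ deleted. Note that $M_{-x}\be_x=0$.

\begin{lemma}\label{le:rank}
Let $\pi$ be generic.
\begin{enumerate}
\item[(a)] The rows belonging to any group of studies, $R'$ in number, have rank $\min(R',N)$.
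\item[(b)] If $s\ge1$, then $M$ has rank $N$ after any one row is deleted.
\item[(c)] $\dim\ker M_{-x}=K-s$ for every $x$. For arbitrary $\pi$, this dimension is at least $K-s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $|A_{S_k}|\ge|A|/\ell_k$, we have $|\partial A|\ge\kappa|A|$. By (F1) and (F2), $\dim\ker M\le(1-\kappa)_+N=(N-R)_+$. This proves (a) for the group of all studies, and the same argument applies to any group.

If $s\ge1$, then $\kappa>1$, so $|\partial A|-1\ge|A|$ for nonempty $A$. This gives (b).

For (c), the generic dimension is $\max_A(|A|-|\partial A\setminus\partial x|)$. Adding $x$ to $A$ cannot decrease this expression. The maximum therefore equals $K-\min_{A\ni x}(|\partial A|-|A|)$, which is $K-s$ by Lemma~\ref{le:iso} and symmetry. The bound for arbitrary $\pi$ follows from (F1).
\end{proof}

\subsection{The efficiency bound}\label{app:bound}

Consider the paths $\pi_t=(1+tu)\pi$ and $Q_t=(1+tv)Q$. Here $u(H,X)$ and $v(X,W,Y)$ are bounded, $\E u=0$ and $\E[v\mid X,W]=0$. Their observed scores are $\E[u+v\mid O]$, and regularity of estimators refers to these paths. The centered square-integrable functions of $O$ that are orthogonal to all scores form the space
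\begin{equation}\label{eq:N}
\cN=\big\{f\in L^2(O):\ \E[f\mid H,X]=0,\ \ \E[f\mid X,W,Y]=\E[f\mid X,W]\big\}.
\end{equation}

Since $\tau=\E U$ throughout the model, $U-\tau$ is a gradient of $\tau$. So is $\phi$, because $(W-p_H)\bar b_C\in\cN$. By the convolution theorem \citep[Theorem~25.20]{vdv}, the asymptotic variance of a regular estimator is at least the smallest variance of a gradient. This bound is
\begin{equation}\label{eq:Vstar}
V^*=\min_{f\in\cN}\E(\phi+f)^2.
\end{equation}
In particular, $V^*=\Vm$ if and only if $\phi\perp\cN$.

For a function $f$ of $O$, define $g_w(y)\in\R^R$ by $g_{rw}(y)=p_{kw}f(r,w,y)$. With $\bar p_w(x)=\Pb(W=w\mid X=x)$, Bayes' rule gives
\begin{equation}\label{eq:bayes}
\E[f\mid X=x,W=w,Y=y]=\frac{(M^\top g_w(y))_x}{\pi(x)\bar p_w(x)}.
\end{equation}
Under Condition~\ref{c:supp}, the second constraint in~\eqref{eq:N} thus says that $M^\top g_w(y)$ is $\nu$-almost everywhere constant in $y$.

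Finally, put
\[
\chi^0=\frac{2W-1}{\bar p_W(X)}\big(Y-\mu_W(X)\big)+\Delta(X)-\tau .
\]
We have $\E[U\mid H,X]=\Delta(X)$ and $\E[U\mid X,W,Y]=(2W-1)Y/\bar p_W(X)$. Hence $\chi\in L^2(O)$ belongs to $\phi+\cN$ if and only if $\chi-\chi^0$ satisfies the two constraints in~\eqref{eq:N}. These constraints imply $\chi-\chi^0\perp\chi^0$. With complete records, $\chi^0$ is itself observed. Therefore
\begin{equation}\label{eq:gap}
\Vf=\E(\chi^0)^2,\qquad \E\chi^2=\Vf+\E(\chi-\chi^0)^2\quad\text{for all }\chi\in\phi+\cN .
\end{equation}

\subsection{Proof of Theorem~\ref{th:kraft}}\label{app:kraft}

\textbf{(a)} Here $R\le N$, so $M^\top$ is injective by Lemma~\ref{le:rank}(a). For $f\in\cN$, the vector $g_w(y)$ is then constant in $y$. The first constraint in~\eqref{eq:N} now makes $f$ a function of $C$ times $W-p_H$. Since
\[
\E[U(W-p_H)\mid C]=p_H(1-p_H)\bar b_C,
\]
we have $\E[\phi(W-p_H)\mid C]=0$. Hence $\phi\perp\cN$.

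\textbf{(b)} Here $\bar b_C=b_H(X)$ and $\bar p_W(X)=p_{HW}$. Substitution gives $\phi=\chi^0$, and~\eqref{eq:gap} concludes.

\textbf{(c)} Let $\pi$ be generic and suppose that $\phi\perp\cN$. Take $z\in\ker M^\top$ and any $\alpha,\beta_0,\beta_1\in\R^N$. By Condition~\ref{c:strong}, there are bounded functions $\lambda_0,\lambda_1$ with
\[
\int\lambda_w\,dQ_{xw}=(2w-1)\alpha_x,\qquad \int y\lambda_w(y)\,Q_{xw}(dy)=(\beta_w)_x\qquad\text{for all }x,w .
\]
Put $f=z_C\lambda_W(Y)/p_{HW}$. Then $\E[f\mid H,X]=z_C(\alpha_X-\alpha_X)=0$, and $\E[f\mid X,W,Y]=0$ by~\eqref{eq:bayes}. So $f\in\cN$. With $D_w=\diag(1/p_{kw})\in\R^{R\times R}$,
\[
0=\E[\phi f]=z^\top D_1M\beta_1-z^\top D_0M\beta_0-z^\top\diag(\bar b)M\alpha .
\]
As $\alpha,\beta_0,\beta_1$ are arbitrary, $\ker M^\top$ is invariant under $D_1$ and under $\diag(\bar b)$. It is then invariant under their spectral projections.

Group the studies by the value of $p_k$, and let group $i$ have $R_i$ rows. The space $\ker M^\top$ splits along these groups, so Lemma~\ref{le:rank}(a) gives
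\[
R-N=\sum_i(R_i-N)_+ .
\]
Since $R>N$, this is impossible with two or more groups. Thus all $p_k$ are equal.

The hypothesis of (b) fails, so some $b_k$ is nonconstant on some stratum $r$ of study $k$. Then $\bar b_r$ is a nonconstant rational function of row $r$ of $M$, whereas $\bar b_{r'}$ depends only on row $r'$. Outside a null set of vectors $\pi$, we therefore have $\bar b_r\ne\bar b_{r'}$ for all $r'\ne r$.

By Lemma~\ref{le:rank}(b), row $r$ is a combination of the other rows. So some $z\in\ker M^\top$ has $z_r\ne0$. Its spectral projection $z_r\be_r$ also lies in $\ker M^\top$. Row $r$ of $M$ then vanishes, a contradiction. \qed

\subsection{Proof of Theorem~\ref{th:id}}\label{app:id}

\textbf{(a)} By Lemma~\ref{le:rank}, $M$ is injective and $\ker M_{-x}=\R\be_x$ for every $x$. By Condition~\ref{c:rank}, the vectors $(Q_{xw}(B))_x$ span $\R^N$ as $w$ and the Borel set $B$ vary. By~\eqref{eq:F}, the observed vectors $(F_{rw}(B))_r$ therefore span the column space of $M$.

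Let $(M',Q')$ give the same law. The column space of $M'$ contains that of $M$ and has dimension at most $N$, so the two coincide. Column $x$ of $M'$ is thus $Ma$ for some $a\in\R^N$. It vanishes outside $\partial x$, so $a\in\ker M_{-x}=\R\be_x$.

Hence $M'=M\diag(\omega)$ for some $\omega\in\R^N$. Total masses in~\eqref{eq:F} give $M'\one=M\one$, so $\omega=\one$. Finally, $MQ'=MQ$ gives $Q'=Q$.

\textbf{(b)} Fix a profile $x^*$. By Lemma~\ref{le:rank}(c), $\ker M_{-x^*}$ has dimension at least two. It contains a vector $a\ne0$ with $a_{x^*}=0$. Put
\begin{equation}\label{eq:G}
G=a\be_{x^*}^\top-\diag(a).
\end{equation}
Then $G\one=0$, and $MG$ vanishes wherever $M$ does. Define $M_t=M(I+tG)$ and, in each arm, $Q_t=(I+tG)^{-1}Q$.

For small $t$, the matrix $M_t$ is the mixing matrix of a positive probability vector. Each component of $Q_t$ has mass one, and it is nonnegative because the density ratios are bounded. Moreover $M_tQ_t=MQ$.

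The derivative of component $x$ of $Q_t$ at $t=0$ is $a_x(Q_{xw}-Q_{x^*w})$. This is nonzero for some $x$ and $w$, by Condition~\ref{c:rank}. Likewise the derivative of $\Delta_t(x)$ is $a_x(\Delta(x)-\Delta(x^*))$, which is nonzero for some $x$ when $\Delta$ is injective.

\textbf{(c)} Put $\tilde a_x=\pi(x)^{-1}\prod_j(1_{\{x_j=0\}}-1_{\{x_j=1\}})$. Summing over a covariate that study $k$ omits shows that $M\tilde a=0$. Then $a=\tilde a-\tilde a_{x^*}\be_{x^*}$ is a nonzero element of $\ker M_{-x^*}$, and the proof of (b) applies. \qed

\subsection{Proof of Theorem~\ref{th:est}}\label{app:est}

For a partition $\cB$, write $Q=[Q_0\ Q_1]$ for the $N\times2|\cB|$ matrix of bin probabilities, and put $F=MQ$. The left kernels of these matrices $Q$ decrease along $(\cB_m)$, and their intersection is zero by Condition~\ref{c:rank}. So $Q$ has rank $N$ for large $m$. Fix such a partition. The entries of $Q$ are positive by Condition~\ref{c:supp}.

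The parameters need not be identified. The following lemma shows that the set of observed laws is nevertheless well behaved near the truth.

\begin{lemma}\label{le:lift}
Let $F'=M'Q'$ belong to the binned model, and let $\delta=\|F'-F\|$ be small. Then $F'=M''Q''$ for model parameters with $\|M''-M\|+\|Q''-Q\|=O(\delta)$.
\end{lemma}

\begin{proof}
Put $\bar M=F'Q^+=M+O(\delta)$. This matrix has rank $N$ and equals $M'(Q'Q^+)$, so it has the same column space as $M'$. Since $\pi$ is generic,
\[
\rank\bar M_{-x}\le\rank M'_{-x}\le\rank M_{-x}.
\]
By continuity of singular values, these ranks are equal for small $\delta$, and the nonzero singular values of $\bar M_{-x}$ are bounded away from zero. As $\bar M_{-x}\be_x=O(\delta)$, there is a vector in $\ker\bar M_{-x}$ within $O(\delta)$ of $\be_x$. Take these vectors as the columns of a matrix $A=I+O(\delta)$. Then $\bar MA$ vanishes wherever $M$ does.

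The vector $M'\one=F'_w\one=M\one+O(\delta)$ lies in the column space of $\bar MA$. It therefore equals $\bar MA\omega$ with $\omega=\one+O(\delta)$. Set
\[
M''=\bar MA\diag(\omega),\qquad Q''=(M'')^+F' .
\]
Then $M''Q''=F'$, $M''\one=M'\one$ and $Q''_w\one=\one$. Both matrices are within $O(\delta)$ of the true ones, so the required entries are positive.
\end{proof}

\textbf{Asymptotic linearity.} We use the projection argument of \citet{chernoff}. Let $P$ be the true vector of cell probabilities, and use the norm $\|z\|^2=\sum_cz_c^2/P_c$. Let $T$ be the range of the differential of the parametrization at $(M,Q)$, and let $\Pi_T$ be the orthogonal projection onto $T$.

By Lemma~\ref{le:lift}, a point of the model at distance $\delta$ from $P$ is within $O(\delta^2)$ of $P+T$. Conversely, for small $t\in T$, the point $P+t$ is within $O(\|t\|^2)$ of the model. This is because the parametrization is polynomial and the true parameter is interior.

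Put $Z=\hat P-P$. Comparing the criterion at $\tilde P$ and at $P$ gives $\tilde P-P=O_P(n^{-1/2})$. Thus $\tilde P-P=\tilde t+O_P(n^{-1})$ for some $\tilde t\in T$. The weights satisfy $1/\hat P_c=1/P_c+O_P(n^{-1/2})$. Comparison with a model point near $P+\Pi_TZ$ then gives
\[
\|Z-\tilde t\|^2\le\|Z-\Pi_TZ\|^2+O_P(n^{-3/2}).
\]
By Pythagoras, $\tilde P-P=\Pi_TZ+o_P(n^{-1/2})$.

Dividing by $P$ identifies $T$ with the scores of the binned model. By~\eqref{eq:N} and~\eqref{eq:bayes}, applied to the binned outcome, the centered cell functions orthogonal to these scores form the space $\cN_\cB$ of cell functions in $\cN$. Let $\Pi_\cB$ be the $L^2$ projection onto $\cN_\cB$. Since $\bar U_c\to\E[U\mid c]$,
\[
\hat\tau_\cB=\frac1n\sum_iU_i+\sum_c(\tilde P_c-\hat P_c)\bar U_c
=\frac1n\sum_i(U-\Pi_\cB U)(O_i)+o_P(n^{-1/2}).
\]
The influence function $U-\tau-\Pi_\cB U$ is a gradient, so the estimator is regular. As $U-\tau-\phi\in\cN_\cB$,
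\[
V_m=\min_{f\in\cN_{\cB_m}}\E(\phi+f)^2\le\Vm .
\]

\textbf{Convergence to the bound.} The spaces $\cN_{\cB_m}$ increase. By~\eqref{eq:Vstar}, it suffices to show that their union is dense in $\cN$. Let $\mathcal G\subset L^2(O)$ be defined by the second constraint in~\eqref{eq:N} alone. Let $\mathcal D$ be the subspace of its elements that are cell functions for some $\cB_m$.

For $f\in\mathcal G$, the vector $g_w(y)$ lies in a fixed translate of $\ker M^\top$. Replace it by a fixed point of that translate wherever its norm exceeds a threshold. As the threshold grows, the result converges to $f$ in $L^2$ by dominated convergence. For bounded $g_w$, the $\nu$-averages over bins stay in the same translate, and they converge almost everywhere and boundedly by martingale convergence. So $\mathcal D$ is dense in $\mathcal G$.

The map $\Psi f=\E[f\mid H,X]$ is continuous and has finite rank. Hence $\Psi\mathcal D=\Psi\mathcal G$, and $\Psi$ has a linear right inverse $\Psi^-$ on this image with values in $\mathcal D$. If $f_j\in\mathcal D$ converge to $f\in\cN$, then $f_j-\Psi^-\Psi f_j\in\mathcal D\cap\cN$ also converge to $f$.

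\textbf{The CATE.} Let $s=K-1$, and apply Lemma~\ref{le:lift} to the fitted law. With probability tending to one, $M''$ is generic and $Q''$ has rank $N$. Theorem~\ref{th:id}(a) then gives $\tilde M=M''=M+O_P(n^{-1/2})$. Also $\hat t=M\Delta+O_P(n^{-1/2})$. Since $M$ is injective, $\hat\Delta=\Delta+O_P(n^{-1/2})$. \qed

\subsection{Proof of Theorem~\ref{th:noise}}\label{app:noise}

\textbf{(a)} We construct a gradient close to $\chi^0$. Let $\hat x=\hat x(w,y)$ be a profile whose mean $\mu_w(\hat x)$ is nearest to $y$. By the Gaussian tail bound, there is $c_2>0$ such that
\[
\eta^2:=\E\big[(1+|Y|)^21_{\{\hat x\ne X\}}\big]=O(e^{-c_2/\sigma^2})\qquad\text{as }\sigma\to0.
\]

Given a function $\zeta(k,x,w,y)$, define an observed function $\Lambda\zeta$ through its vector $g_w(y)$ as follows. For $r\in\partial\hat x$, set $g_{rw}(y)=p_{kw}\zeta(k,\hat x,w,y)$. Choose the other coordinates, with least norm, so that
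\[
(M^\top g_w(y))_x=\sum_k\pi(k,x)p_{kw}\zeta(k,x,w,y)\qquad\text{for all }x .
\]
The equation for $x=\hat x$ already holds. The others can be solved because $M_{-\hat x}^\top$ has range $\be_{\hat x}^\perp$, by Lemma~\ref{le:rank}(c). The map $\Lambda$ is linear and does not depend on $\sigma$. By construction and~\eqref{eq:bayes}:
\begin{itemize}
\item $\E[\Lambda\zeta\mid X,W,Y]=\E[\zeta\mid X,W,Y]$;
\item $\Lambda\zeta=\zeta$ on the event $\{\hat x=X\}$;
\item $|\Lambda\zeta|$ is at most a constant times $\max_{k,x}|\zeta(k,x,W,Y)|$.
\end{itemize}
In particular, $\|\Lambda\chi^0-\chi^0\|_2=O(\eta)$.

It remains to enforce the first constraint in~\eqref{eq:N}. Let $\Xi$ be the finite-dimensional space of functions $\xi(H,X)$ with $\E[\xi\mid X]=0$. For $\xi\in\Xi$, put $\zeta_\xi=\xi/(2p_{HW})$. Then $\E[\zeta_\xi\mid X,W,Y]=0$ and $\E[\zeta_\xi\mid H,X]=\xi$. So the map $\xi\mapsto\E[\Lambda\zeta_\xi\mid H,X]$ sends $\Xi$ to itself and equals $I+O(\eta)$.

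The function $\xi_0=\E[\Lambda\chi^0-\chi^0\mid H,X]$ lies in $\Xi$ and is $O(\eta)$. For small $\sigma$ it has a preimage $\xi=O(\eta)$ under this map. Put $\chi=\Lambda\chi^0-\Lambda\zeta_\xi$. Then $\chi-\chi^0$ has zero conditional mean given $(H,X)$ and given $(X,W,Y)$. Hence $\chi\in\phi+\cN$. Since $\|\chi-\chi^0\|_2=O(\eta)$, equation~\eqref{eq:gap} proves (a).

\textbf{(b)} Take $G$ from~\eqref{eq:G}, which depends only on $\pi$. Put $\xi(k,x)=(MG)_{rx}/\pi(k,x)$ for $r=(k,x_{S_k})$.

Let $\chi\in\phi+\cN$ have vectors $g_w$. By~\eqref{eq:bayes}, $(M^\top g_1(y))_{x'}$ equals $\pi(x')y$ plus a constant depending on $x'$. Since $MG$ vanishes wherever $M$ does and $G\one=0$,
\[
\E[\chi W\xi]=\sum_{x,x'}G_{x'x}\int(M^\top g_1(y))_{x'}\,Q_{x1}(dy)=\sum_{x,x'}\pi(x')G_{x'x}\mu_1(x).
\]
It follows that
\[
\E[(\chi-\chi^0)W\xi]=\sum_x\pi(x)a_x\big(\mu_1(x^*)-\mu_1(x)\big)-\E\big[p_H\,\xi\,(\Delta(X)-\tau)\big].
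\]
The right side is a linear form $\mathcal L(\mu_0,\mu_1)$ that depends on neither $\chi$ nor $\sigma$. Its restriction to $\mu_0=\mu_1$ is nonzero, because $a\ne0$ and $a_{x^*}=0$. So $\mathcal L\ne0$ almost everywhere. By Cauchy--Schwarz and~\eqref{eq:gap}, $V^*-\Vf\ge\mathcal L^2/\E\xi^2$.

\textbf{(c)} Direct calculation gives $\E[\phi-\chi^0\mid H,X,W]=(W-p_H)(b_H(X)-\bar b_C)$. Apply Jensen's inequality and~\eqref{eq:gap}. \qed

\subsection{Proof of Proposition~\ref{pr:study}}\label{app:study}

Put $\delta_k=h_k-h'_k$, and consider the $R$ measures $\Pb(C=r,\,W=1,\,Y-h'_k\in\cdot)/p_k$. In terms of $(h',\pi',Q')$, they are combinations of the $N$ laws $Q'_{x1}$. Their span therefore has dimension at most $N$. In terms of the true parameters, they equal
\[
\sum_xM_{rx}\,\mathrm{Law}\big(\delta_k+\mu_1(x)+\varepsilon_1\big).
\]
Distinct translates of a probability law are linearly independent, since its characteristic function is nonzero near the origin. The dimension of the span is thus the rank of the coefficient matrix, whose columns are indexed by the distinct values of $\delta_k+\mu_1(x)$.

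Since $\mu_1$ is injective, the nonzero entries of this matrix are distinct coordinates of $\pi$. Only finitely many arrangements of these entries arise as $\delta$ varies. By (F1), for almost every $\pi$ the rank equals the largest matching size, simultaneously for all $\delta$.

Give each edge coming from study $k$ the weight $1/(\kappa\ell_k)$. Each row has total weight $1/\kappa<1$, so all the weights sum to $R/\kappa=N$. Each column meets at most one row of each study, so it has total weight at most one.

Suppose that $\delta$ is not constant. Then the column with the largest value is missed by some study, and its weight is below one. The weight of an edge at that column can be increased. By (F3), the rank exceeds $N$, a contradiction. Hence $\delta$ is constant.

Absorb this constant into $Q'$, which leaves its CATE unchanged. We may then assume $h'=h$ and subtract the study-effects from the outcomes. Condition~\ref{c:rank} holds by the independence of translates, so Theorem~\ref{th:id}(a) applies when $s=K-1$. \qed

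\subsection{Proof of Proposition~\ref{pr:cont}}\label{app:cont}

Equations~\eqref{eq:N} and~\eqref{eq:Vstar} hold unchanged. Form a grid from all levels of each finite axis and $L$ points on each continuous axis. Since $\kappa<1$, we can choose $L$ so that the Kraft sum of the grid is at most one.

For a fixed grid with distinct points, the restriction of $\pi$ is almost surely generic. Its mixing matrix then has independent rows, by Lemma~\ref{le:rank}(a). By Fubini's theorem, almost surely this holds for almost every grid. Fix such a $\pi$.

Let $f\in\cN$ and fix $w$. For $\nu\otimes\nu$-almost every $(y,y')$, the functions
\[
z_k(\cdot)=p_{kw}\big[f((k,\cdot),w,y)-f((k,\cdot),w,y')\big]
\]
satisfy $\sum_k\pi(k,x)z_k(x_{S_k})=0$ for almost every $x$. For almost every grid, this identity holds at all grid points. Independence of the rows then forces every $z_k$ to vanish on the grid. Hence $z_k=0$ almost everywhere.

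So $f$ does not depend on $y$, and the proof of Theorem~\ref{th:kraft}(a) gives $\phi\perp\cN$. \qed

\end{document}
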